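# EXACT RECOVERY AND LOWER BOUNDS FOR MCKEAN-VLASOV EQUATIONS WITH POLYNOMIAL INTERACTIONS STARTED OUT OF EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar McKean-Vlasov equation without potential. The interaction is an odd polynomial of degree $2k-1\ge3$ with nonnegative coefficients, the first and last being positive. In stationary regime, one path on $[0,T]$ yields these coefficients at rate $\sqrt T$. We ask how much can be gained by starting from another known law $\mu$ with finite mean. If the left tail of $\mu$ has a moment of order $k$, we prove that the coefficient of degree $d$ is determined *without error, by an arbitrarily short initial piece of one path*, if and only if
$$\int_1^\infty\big(x^{d-k+1}\mu(x,\infty)\big)^2\,\frac{dx}{x}=\infty .$$
For the other coefficients, at interior parameter values, the optimal rate remains $\sqrt T$ and we find the optimal covariance. We also prove a lower bound, uniform over all initial laws with finite mean, for the degrees $d\le k-2$, and show that this range is sharp.

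**Keywords and phrases:** McKean-Vlasov equation, Continuous observations, Heavy tails, Singularity of measures, Local asymptotic normality, Minimax lower bounds.

**AMS Classification.** 60G30, 60J60, 62F12, 62M05.

**Contents.** 1. Introduction. 2. Probability preliminaries. 3. Exact recovery of the coefficients of high degree. 4. Lower bounds for the remaining coefficients. 5. Concluding remarks. 6. Proofs. 7. Appendix. References.

## 1. INTRODUCTION

Since McKean (1966), diffusions whose drift involves their own distribution have served to describe one member of a large interacting population. Granular media provide a basic example with polynomial forces (Benedetto *et al.*, 1997). The long time behavior of such equations was established by Benachour *et al.* (1998), Malrieu (2003) and Cattiaux *et al.* (2008).

Much of the statistical theory lets the number of observed particles grow, see *e.g.* Kasonga (1990), Belomestny *et al.* (2023) and Della Maestra and Hoffmann (2023). Genon-Catalot and Larédo (2024a) considered instead a single path of
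$$dX_t=b_{\mathbf f}(t,X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\mu,\tag{1}$$
where $\sigma>0$ is known, $W$ is a Brownian motion independent of $X_0$, and
$$b_{\mathbf f}(t,x)=-\mathbb E\,\Phi_{\mathbf f}(x-X_t),\qquad \Phi_{\mathbf f}(x)=f_1x+f_3x^3+\dots+f_{2k-1}x^{2k-1}.\tag{2}$$
For a stationary process, they computed the Fisher information and built explicit estimators of $\mathbf f$ which are asymptotically Gaussian with rate $\sqrt T$. Genon-Catalot and Larédo (2024b) treat more general stationary models.

Some effects of the initial law are known. Pavliotis and Zanoni (2025) show that the process is close, for large times, to the diffusion obtained by freezing the invariant law, and they apply this to estimation. On the whole space they assume a convex confinement and initial moments of all orders. For periodic interactions, Nickl *et al.* (2025) and Amorino *et al.* (2026) relate nonparametric rates to the Fourier coefficients of the initial density. Their data are a growing number of density measurements or of particles.

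Our aim is to find how far the single path results of Genon-Catalot and Larédo (2024a) can be improved by the choice of a known initial law. For a classical ergodic diffusion with polynomial drift, a fixed initial law changes nothing asymptotically, and the laws of the path for different parameters are equivalent on every finite interval. One could expect the same for (1), which forgets its initial law, apart from the mean, exponentially fast and uniformly.

This expectation is correct when $\mu$ has a moment of order $k$, and it can fail under any moment condition of lower order. For real $p$, set
$$J_p^+=\int_1^\infty\big(x^p\mu(x,\infty)\big)^2\frac{dx}x,\qquad J_p^-=\int_1^\infty\big(x^p\mu(-\infty,-x)\big)^2\frac{dx}x,\qquad J_p=J_p^++J_p^-.\tag{3}$$
Let $k\ge2$, let the coefficients be nonnegative with $f_1,f_{2k-1}>0$, and let $\mu$ have a finite mean. If at least one of $J_k^\pm$ is finite, we obtain the following alternative for each $f_d$.

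- If $J_{d-k+1}=\infty$, then $f_d$ is almost surely equal to a function of the germ of the path at time $0$.
- If $J_{d-k+1}<\infty$, the optimal rate for $f_d$ at interior parameters is $\sqrt T$. The optimal variance is obtained by inverting a block of the stationary information matrix.

Thus no intermediate rate occurs. Every coefficient of degree $d>k$ can be recovered exactly for a suitable $\mu$, and no coefficient of degree $d\le k$ can.

The mechanism is the conservation of the mean. By time $t$, distant particles have come back to a distance of order $t^{-1/(2k-2)}$, and the rest of the population must move towards them in compensation. The observed particle therefore feels a deterministic drift which is integrable at $0$ but need not be square integrable. This suggests a dichotomy as in the Cameron-Martin theorem. The difficulty is that the drift has no explicit expression and that, for $d<2k-1$, the coefficient $f_d$ affects only a lower order term of it. We isolate this term by a coupling argument which needs no regularity of the tail.

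Our preliminary estimates rest on known ideas. Contraction by coupling or in Wasserstein distance is used by Malrieu (2003), Li and Toscani (2004) and Cattiaux *et al.* (2008). Coming down from infinity is proved by Qu *et al.* (2024) for strongly dissipative granular media equations. To our knowledge, the statistical dichotomy is new.

Section 2 shows that a first moment suffices for existence and for uniform return to equilibrium. Section 3 gives the criterion for equivalence (Theorem 1), the exact estimators (Theorem 2), a case of exact recovery with unknown $\mu$, and examples. Section 4 contains the lower bounds (Theorems 3 and 4). Remarks follow in Section 5, proofs in Section 6, and general tools in Section 7.

## 2. PROBABILITY PRELIMINARIES

### 2.1. Assumptions

Throughout, $k\ge2$, $n=2k-1$ and $q=n-1$. The first two assumptions below are always in force. The third is used only where stated.

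- **[H1]** $\mathbf f=(f_1,f_3,\dots,f_n)$ belongs to $\Theta=\{\mathbf f\in[0,\infty)^k: f_1>0,\ f_n>0\}$.
- **[H2]** $\mu$ has a finite first moment. Its mean is denoted by $m$.
- **[H3]** $J_k^-<\infty$ or $J_k^+<\infty$.

The integrals (3) increase with $p$, and their finiteness is unaffected by a translation of $\mu$. A moment of order $p>0$ on one side makes the corresponding integral finite. Hence $J_p<\infty$ for $p\le1$, and [H3] holds as soon as one tail has a moment of order $k$.

A *solution* of (1) is a continuous adapted process satisfying (1)-(2) and $\int_0^T\mathbb E|X_t|^ndt<\infty$ for all $T$. Its drift is then integrable with respect to $dt\otimes\mathbb P$, so [H2] is necessary for existence. A prime denotes an independent copy of a process, and $\mathbb E'$ integrates over the copy. As $\mathbb E\Phi_{\mathbf f}(X_t-X'_t)=0$, we have $\mathbb EX_t=m$ for all $t$. The equation is translation invariant, so **we take $m=0$ in the lemmas, in Proposition 3, in the construction of the estimators and in all proofs**.

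For $0<t\le1$, set
$$L_t=t^{-1/q},\quad w_t=\sigma\sup_{s\le t}|W_s|,\quad G=1+w_1,\quad \xi_t=|X_0|\wedge L_t,\quad \xi_t^\pm=X_0^\pm\wedge L_t,$$
and define the truncated moments
$$M_j(t)=1+\mathbb E\,\xi_t^{\,j},\qquad M_j^\pm(t)=1+\mathbb E(\xi_t^\pm)^j .$$
They are nonincreasing in $t$ and do not depend on $\mathbf f$. Since $\int_0^\infty(x\wedge t^{-1/q})^ndt=nx$ for $x\ge0$,
$$\int_0^1M_n(t)\,dt\le1+n\,\mathbb E|X_0|.\tag{4}$$
The letters $c,C$ denote positive constants which may change from line to line.

**Lemma 1.** *Let $X$ be a solution. The following bounds hold with constants which are locally uniform in $\mathbf f\in\Theta$.*

*(i) $|X_t|\le C(L_t+w_t)$ for $0<t\le1$, and $\sup_{t\ge1}\mathbb E|X_t|^r\le C_r$ for all $r\ge1$. These constants do not depend on $\mu$.*

*(ii) $c\,\xi_t^\pm-CG\le X_t^\pm\le C(\xi_t^\pm+G)$ for $0<t\le1$. These constants depend on $\mu$ only through an upper bound on $\mathbb E|X_0|$. In particular, $\mathbb E|X_t|^j\le CM_j(t)$ for $1\le j\le n$.*

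**Lemma 2.** *Let $X,Y$ be solutions with parameters $\mathbf f,\mathbf g$, driven by the same Brownian motion. Put $Z=Y-X$ and $\Psi=\Phi_{\mathbf f}-\Phi_{\mathbf g}$. Whatever the two initial means, for $r\ge1$,*
$$\|Z_t\|_r\le\|Z_0\|_r+\int_0^t\|\Psi(X_s-X'_s)\|_r\,ds.\tag{5}$$
*If the means are equal, then for $t\ge1$,*
$$\|Z_t\|_2\le e^{-g_1(t-1)}\|Z_1\|_2+\int_1^te^{-g_1(t-s)}\|\Psi(X_s-X'_s)\|_2\,ds.\tag{6}$$

**Lemma 3.** *For $1\le j\le n$, $M_j^\pm\in L^2(0,1)$ if and only if $J^\pm_{j-k+1}<\infty$.*

### 2.2. Existence and return to equilibrium

We use two known facts, due to Benachour *et al.* (1998) and recalled in Section 2 of Genon-Catalot and Larédo (2024a). First, for bounded $X_0$ there is a strong solution with bounded moments of all orders. Second, there is a unique centered invariant density $u_{\mathbf f}$. It is even and has all moments, and
$$u_{\mathbf f}(x)\propto\exp\Big(2\sigma^{-2}\int_0^xb^\infty_{\mathbf f}(y)\,dy\Big),\qquad b^\infty_{\mathbf f}=-\Phi_{\mathbf f}\star u_{\mathbf f}.$$
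Let $Q_{\mathbf f}$ be the law of the centered stationary solution, which is an ergodic diffusion with drift $b^\infty_{\mathbf f}$.

**Proposition 1.** *Equation (1) has a unique solution, and it is strong. For $t>0$, the coefficients of the polynomial $b_{\mathbf f}(t,\cdot)$ are continuous in $\mathbf f$.*

We write $P_{\mathbf f}$ for the law of the solution and $P^T_{\mathbf f}$ for its restriction to $\mathcal F_T=\sigma(X_t,t\le T)$. We add the index $\mu$ when the initial law varies, and we set $\mathcal F_{0+}=\bigcap_{T>0}\mathcal F_T$.

**Proposition 2.** *There is a constant $C$, independent of $\mu$ and locally uniform in $\mathbf f$, such that for $t\ge1$,*
$$|b_{\mathbf f}(t,m+x)-b^\infty_{\mathbf f}(x)|\le Ce^{-f_1t}(1+|x|^n),\tag{7}$$
$$d_{TV}\big(\mathcal L((X_{t+s}-m)_{s\ge0}),\,Q_{\mathbf f}\big)\le Ce^{-f_1t/2}.\tag{8}$$

By (8), every estimator designed for the stationary regime keeps its limit law under [H2] alone, once the observations on $[0,\sqrt T]$ are discarded. So the rate $\sqrt T$ is always available. We now study what the discarded observations contain.

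## 3. EXACT RECOVERY OF THE COEFFICIENTS OF HIGH DEGREE

Except in Section 3.3, the initial law is known and is the same for all values of the parameter.

### 3.1. Equivalence or singularity

**Theorem 1.** *Let $\mathbf f\ne\mathbf g$ in $\Theta$, let $d$ be the degree of $\Phi_{\mathbf f}-\Phi_{\mathbf g}$, and set $p=d-k+1$.*

*(i) If $J_p^+$ and $J_p^-$ are both finite, then $P^T_{\mathbf f}$ and $P^T_{\mathbf g}$ are equivalent for every $T<\infty$.*

*(ii) If exactly one of them is finite, then $P_{\mathbf f}$ and $P_{\mathbf g}$ are mutually singular on $\mathcal F_{0+}$.*

Under [H3] the two cases are exhaustive. The theorem rests on the next proposition, in which $Hh(t)=t^{-1}\int_0^th(s)\,ds$ is the Hardy operator.

**Proposition 3.** *Put $\delta=b_{\mathbf f}-b_{\mathbf g}$, and let $d\le n$ be odd.*

*(i) If $\Phi_{\mathbf f}-\Phi_{\mathbf g}$ has degree at most $d$, then, with $C$ locally uniform in $(\mathbf f,\mathbf g)$,*
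$$|\delta(t,x)|\le CM_d(t)(1+|x|^n),\qquad 0<t\le1.\tag{9}$$

*(ii) If moreover $d\ge3$ and $f_d>g_d$, there is $c>0$ with the following property. For every continuous path $(x_s)$, there is $C$ such that for $0<t\le1$,*
$$\frac1t\int_0^t\delta(s,x_s)\,ds\ \ge\ cM_d(t)-Ct^{1/(4q)}HM_d(t)-C\big(HM_d^-(t)+t^{-1/4}\big).\tag{10}$$

### 3.2. Estimators without error

Define
$$d_*=\max\{d\le n:\ d\text{ odd},\ J_{d-k+1}<\infty\}.\tag{11}$$
Every odd $d\le k$ satisfies $d\le d_*$, and $d_*=n$ if and only if $J_k<\infty$.

Consider an odd $d$ such that $J^+_{d-k+1}=\infty$ and $J^-_{d-k+1}<\infty$. The opposite case reduces to this one by replacing $X$ with $-X$. By (4) and Lemma 3, $M_d$ is integrable but not square integrable. We can therefore choose $\varepsilon_i,\varepsilon_i'\in(0,1)$ such that the functions $\psi_i(t)=M_d(t\vee\varepsilon_i)$ satisfy
$$2^i\le N_i:=\int_0^1\psi_iM_d\,dt<\infty,\qquad\int_0^{\varepsilon_i'}\psi_iM_d\,dt\le1 .$$
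For a trial value $\mathbf g\in\Theta$, set
$$S_d(\mathbf g)=\liminf_{i\to\infty}\frac1{N_i}\int_{\varepsilon_i'}^1\frac{\psi_i(t)}t\Big(X_t-X_0-\int_0^tb_{\mathbf g}(s,X_s)\,ds\Big)dt.\tag{12}$$
We shall see that $S_d(\mathbf g)$ has the sign of $f_d-g_d$ whenever $\Phi_{\mathbf f}-\Phi_{\mathbf g}$ has degree $d$. Under [H3], we thus define successively, for $d=n,n-2,\dots,d_*+2$,
$$\widehat f_d=\sup\big\{y\in\mathbb Q\cap(0,\infty):\ S_d(1,0,\dots,0,y,\widehat f_{d+2},\dots,\widehat f_n)>0\big\}.\tag{13}$$
Here $y$ is the coefficient of degree $d$, and $\sup\emptyset=0$. An infinite value, or the value $0$ when $d=n$, is replaced by $1$.

**Theorem 2.** *Assume [H3]. For every odd $d$ with $d_*<d\le n$, the statistic $\widehat f_d$ is $\mathcal F_{0+}$-measurable and*
$$P_{\mathbf f}(\widehat f_d=f_d)=1\qquad\text{for all }\mathbf f\in\Theta .$$
*For $d\le d_*$ and $T<\infty$, no $\mathcal F_T$-measurable statistic has this property.*

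In particular, under [H3], the family $(P^T_{\mathbf f})_{\mathbf f\in\Theta}$ is dominated, so that a likelihood exists, if and only if $J_k<\infty$.

### 3.3. Explicit formulae and unknown initial law

For a regularly varying tail, the leading coefficient is given by a simple limit. Write $\bar\mu(x)=\mu(x,\infty)$, and let $\mathrm B$ be the Beta function.

**Proposition 4.** *Assume that the support of $\mu$ is bounded below and that $\bar\mu$ is regularly varying with index $-\alpha$, where $1<\alpha<k$. Set*
$$\lambda_t=(qf_nt)^{-1/q},\qquad K_j=\frac\alpha q\,\mathrm B\Big(\frac{j-\alpha}q,\frac\alpha q\Big)\quad(j>\alpha).$$
*Then, almost surely as $t\to0$,*
$$X_t-X_0\sim\frac{K_n}{\alpha-1}\,\lambda_t\,\bar\mu(\lambda_t).\tag{14}$$
*If moreover $\alpha<k-1$ and $\mu$ has no atom, then for an independent copy $X'$, almost surely,*
$$1-\frac{X_t-X'_t}{X_0-X'_0}\sim\frac{nK_q}\alpha\,\bar\mu(\lambda_t).\tag{15}$$

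By (14), $\alpha=1+q\lim_{t\to0}\log(X_t-X_0)/\log t$. The ratio of (14) to (15) then gives an equivalent of $\lambda_t$, hence $f_n$. So, under the assumptions of (15), *two paths determine $f_n$ exactly although both $\mu$ and $\alpha$ are unknown*.

### 3.4. Examples

**Example 1: cubic interaction.** Let $\Phi_{\mathbf f}(x)=f_1x+f_3x^3$, and $\bar\mu(x)=x^{-3/2}$ for $x\ge1$. By (14),
$$f_3=\lim_{t\to0}\frac1{2t}\left(\frac{2(X_t-X_0)}{3\,\mathrm B(3/4,3/4)}\right)^4\quad a.s.$$

**Example 2: the criterion is not a moment condition.** In the cubic model, let $\mu$ be supported in $[0,\infty)$ with $\bar\mu(x)\sim x^{-2}(\log x)^{-\gamma}$. Then $f_3$ can be recovered exactly if and only if $\gamma\le1/2$. The variance of $\mu$ is infinite for all $\gamma\le1$.

**Example 3: Pareto laws.** Let $\bar\mu(x)=x^{-\alpha}$ for $x\ge1$, with $\alpha>1$. Then $f_d$ can be recovered exactly if and only if $d\ge\alpha+k-1$. In degree $7$, this holds for $f_5$ and $f_7$ if $\alpha\le2$, for $f_7$ alone if $2<\alpha\le4$, and for no coefficient if $\alpha>4$.

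**Example 4: [H3] cannot be dropped.** If $\mu$ is symmetric about $0$, so is the law of $X_t$, by uniqueness. Then $\mathbb EX_t^n=0$, and $|b_{\mathbf f}(t,x)|\le CM_q(t)(1+|x|^n)$ for $t\le1$. By Lemmas 3 and 6, all the $P^T_{\mathbf f}$ are equivalent as soon as $J_{k-1}<\infty$, even if $J_k=\infty$.

## 4. LOWER BOUNDS FOR THE REMAINING COEFFICIENTS

### 4.1. A fixed initial law

**Lemma 4.** *The coefficients of $b^\infty_{\mathbf f}$ are smooth functions of $\mathbf f\in(0,\infty)^k$, and the matrix*
$$I(\mathbf f)=\int\nabla_{\mathbf f}b^\infty_{\mathbf f}(x)\,\nabla_{\mathbf f}b^\infty_{\mathbf f}(x)^\top u_{\mathbf f}(x)\,dx$$
*is positive definite.*

This is the information matrix of Genon-Catalot and Larédo (2024a, Proposition 4). Let $\theta(\mathbf f)=(f_1,f_3,\dots,f_{d_*})$, and let $I_*(\mathbf f)$ be the corresponding diagonal block of $I(\mathbf f)$. For $h$ of the same dimension as $\theta$, put $\mathbf f_{T,h}=\mathbf f+T^{-1/2}(h,0)$.

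**Theorem 3.** *Let $\mathbf f\in(0,\infty)^k$.*

*(i) Under $P_{\mathbf f}$, for every $h$, as $T\to\infty$,*
$$\log\frac{dP^T_{\mathbf f_{T,h}}}{dP^T_{\mathbf f}}=h^\top\Lambda_T-\frac{h^\top I_*(\mathbf f)h}{2\sigma^2}+o_P(1),\qquad\Lambda_T\to_{\mathcal L}\mathcal N(0,\sigma^{-2}I_*(\mathbf f)).$$
*Consequently, let $\ell\ge0$ be continuous and even, with convex sublevel sets. All $\mathcal F_T$-measurable estimators $\widehat\theta_T$ satisfy*
$$\lim_{A\to\infty}\liminf_{T\to\infty}\sup_{|h|\le A}\mathbb E_{\mathbf f_{T,h}}\,\ell\big(\sqrt T(\widehat\theta_T-\theta(\mathbf f_{T,h}))\big)\ge\int\ell\;d\mathcal N\big(0,\sigma^2I_*(\mathbf f)^{-1}\big).$$

*(ii) Under [H3], there is an estimator such that $\sqrt T(\widehat\theta_T-\theta(\mathbf f))\to_{\mathcal L}\mathcal N(0,\sigma^2I_*(\mathbf f)^{-1})$ under $P_{\mathbf f}$, for every $\mathbf f\in(0,\infty)^k$.*

Part (i) does not require [H3]. If $J_k<\infty$, then $I_*=I$, and neither the stationary rate nor the stationary Fisher bound can be improved. If $J_k=\infty$ and [H3] holds, the only asymptotic gain on the low coefficients comes from knowing the high ones.

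### 4.2. Uniformity in the initial law

We now allow the initial law to be chosen as a function of $T$. We denote the Kullback-Leibler divergence by $\mathrm{KL}$.

**Theorem 4.** *(i) For every compact $\Theta_0\subset\Theta$, there is $C$ such that*
$$\mathrm{KL}\big(P^T_{\mathbf f,\mu}\,\big|\,P^T_{\mathbf g,\mu}\big)\le C(1+T)\,|\mathbf f-\mathbf g|^2\tag{16}$$
*for all $T>0$, all $\mu$ satisfying [H2], and all $\mathbf f,\mathbf g\in\Theta_0$ with $\deg(\Phi_{\mathbf f}-\Phi_{\mathbf g})\le k-2$. In particular, let $d\le k-2$ be odd, and let $\Theta_0$ be a nontrivial compact segment along which only $f_d$ varies. Then there is $c>0$ such that, for all $T$,*
$$\inf_\mu\ \inf_{\widetilde f_d}\ \sup_{\mathbf f\in\Theta_0}\mathbb E_{\mathbf f,\mu}(\widetilde f_d-f_d)^2\ge\frac c{1+T},$$
*where $\widetilde f_d$ ranges over the $\mathcal F_T$-measurable estimators.*

*(ii) Suppose that $\deg(\Phi_{\mathbf f}-\Phi_{\mathbf g})\ge k-1$, and let $\mu_R$ be uniform on $\{-R,R\}$. Then, for every $T>0$, $d_{TV}(P^T_{\mathbf f,\mu_R},P^T_{\mathbf g,\mu_R})\to1$ as $R\to\infty$. Hence the restriction on the degree in (16) is sharp.*

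## 5. CONCLUDING REMARKS

For model (1), stationarity is not needed to reach the rate $\sqrt T$, since a first moment is enough. The optimality of this rate depends on the tails of the initial law. Under [H3], the integrals (3) settle the question for each coefficient.

Exact recovery is a property of the nonlinear equation, observed continuously from time $0$. A system of finitely many particles is a classical diffusion with polynomial drift, and its laws for different parameters are equivalent.

When $J^+_{d-k+1}$ and $J^-_{d-k+1}$ are both infinite, the two tails may compensate each other, as in Example 4. We have no general criterion in that case.

## 6. PROOFS

For $x>y$ we have $x^n-y^n\ge2^{1-n}(x-y)^n$. With $\kappa=2^{1-n}f_n$, it follows that
$$\Phi_{\mathbf f}(x)-\Phi_{\mathbf f}(y)\ge f_1(x-y)+\kappa(x-y)^n,\qquad x>y.\tag{17}$$
The same inequality holds for $-b_{\mathbf f}(t,\cdot)$.

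**Proof of Lemma 1.** By (17), Lemma 5 of the Appendix applies to $X-X'$ and gives
$$X_t-X'_t\le(X_0-X'_0)^+\wedge(\kappa qt)^{-1/q}+2w_t+2w'_t .$$
Since $\mathbb EX'_t=0$, integrating over the copy yields
$$X_t\le(X_0^++\mathbb E|X_0|)\wedge(\kappa qt)^{-1/q}+2w_t+2\,\mathbb Ew_t .$$
The same argument applies to $-X$. This proves the upper bounds for $t\le1$. For $t\ge1$, we argue in the same way on $[t-1,t]$.

For the lower bound, note that $b_{\mathbf f}(t,x)\ge-C(x^+)^n-CM_n(t)$. With this constant $C$, put
$$y_t=X_t-\sigma W_t+w_1+C\int_0^tM_n(s)\,ds .$$
Then $y_t\ge X_t$, so that $\dot y_t\ge-C(y_t^+)^n$. If $X_0>0$, we obtain $y_t\ge(X_0^{-q}+Cqt)^{-1/q}\ge c\,\xi_t^+$. By (4), $X_t\ge y_t-CG$. The bound for $X^-$ follows by reflection. $\square$

**Proof of Lemma 2.** The paths of $Z$ are absolutely continuous, and
$$\dot Z_t=-\mathbb E'D_t+\mathbb E'\Psi(X_t-X'_t),\qquad D_t=\Phi_{\mathbf g}(Y_t-Y'_t)-\Phi_{\mathbf g}(X_t-X'_t).$$
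The variable $D_t$ has the sign of $Z_t-Z'_t$, and it changes sign when the two copies are exchanged. For a bounded nondecreasing function $\phi$, we therefore have
$$\mathbb E[\phi(Z_t)D_t]=\tfrac12\mathbb E[(\phi(Z_t)-\phi(Z'_t))D_t]\ge0 .$$
For $r>1$, take $\phi(z)=r\,\mathrm{sign}(z)(|z|\wedge K)^{r-1}$ and $\chi(z)=\int_0^z\phi$. As $\chi(z)\ge(|z|\wedge K)^r$, Hölder's inequality gives
$$\frac d{dt}\mathbb E\chi(Z_t)\le r\,(\mathbb E\chi(Z_t))^{1-1/r}\,\|\Psi(X_t-X'_t)\|_r .$$
Integrating and letting $K\to\infty$ proves (5). For $r=1$, use $\chi(z)=(z^2+\epsilon^2)^{1/2}$ and let $\epsilon\to0$.

For $t\ge1$ all moments are bounded, so we may take $\phi(z)=z$. By (17) and $\mathbb EZ_t=0$, we get $\mathbb E[Z_tD_t]\ge g_1\mathbb EZ_t^2$, which gives (6). $\square$

**Proof of Lemma 3.** It suffices to treat the right tail. Put $p=j-k+1$. The substitution $t=L^{-q}$ gives
$$\int_0^1\big(\mathbb E(\xi_t^+)^j\big)^2dt=q\int_1^\infty A(L)^2\frac{dL}L,\qquad A(L)=L^{-(k-1)}\int_0^Ljx^{j-1}\bar\mu(x)\,dx .$$
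Moreover,
$$L^p\bar\mu(L)\le A(L)\le L^{-(k-1)}+j\int_1^L\Big(\frac xL\Big)^{k-1}x^p\bar\mu(x)\frac{dx}x .$$
The left inequality proves one implication. Since $k\ge2$, the other follows from Young's convolution inequality for the measure $dx/x$. $\square$

**Proof of Proposition 1.** Uniqueness follows from (5) with $r=1$ and $\Psi=0$.

Let $X^N$ be the strong solution started from $(X_0\wedge N)\vee(-N)$. By (5), $(X_t^N)_N$ is Cauchy in $L^1$, uniformly in $t$. The means of the $X^N$ are bounded. Lemma 1 therefore gives $|X_t^N|\le C(\xi_t+G)$ for $t\le1$ and bounded moments for $t\ge1$, uniformly in $N$. By (4), $X^N$ converges in $L^n([0,T]\times\Omega)$ for every $T$. Hence the drifts $-\mathbb E'\Phi_{\mathbf f}(X_t^N-(X_t^N)')$ converge in $L^1([0,T]\times\Omega)$. The limit has a continuous version which is a strong solution.

Finally, couple two solutions with parameters $\mathbf f,\mathbf g$ and the same $X_0$. By (5), (4) and Lemma 1, $\mathbb E|Z_t|\le C(1+t)|\mathbf f-\mathbf g|$. Together with Lemma 1(i), this shows that every moment of $X_t$, $t>0$, is continuous in $\mathbf f$. $\square$

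**Proof of Proposition 2.** Let $Y$ be the centered stationary solution with the same parameter and the same Brownian motion, and put $Z=Y-X$. By (6) and Lemma 1(i), $\|Z_t\|_2\le Ce^{-f_1t}$ for $t\ge1$. The Cauchy-Schwarz inequality gives the same bound for $|\mathbb EX_t^j-\mathbb EY_t^j|$, $j\le n$. This proves (7).

Fix $t\ge1$ and put $U_s=X_s+(t+1-s)^+Z_t$ for $s\ge t$. Then $U_t=Y_t$, and
$$dU_s=(b^\infty_{\mathbf f}(U_s)+\eta_s)\,ds+\sigma\,dW_s,\qquad\eta_s=b_{\mathbf f}(s,X_s)-b^\infty_{\mathbf f}(U_s)-Z_t\mathbf 1_{s<t+1}.$$
By (7),
$$|\eta_s|\le Ce^{-f_1s}(1+|X_s|^n)+C|Z_t|(1+|X_s|+|Z_t|)^q\mathbf 1_{s<t+1}.$$
The moment bounds and the Cauchy-Schwarz inequality give $\mathbb E\int_t^\infty\eta_s^2\,ds\le Ce^{-f_1t}$.

Apply the entropy bound (A2) of the Appendix conditionally on the past at time $t$, and then Pinsker's inequality. The law of $U_{t+\cdot}$ is within $Ce^{-f_1t/2}$ of $Q_{\mathbf f}$ in total variation. As $U_s=X_s$ for $s\ge t+1$ and $Q_{\mathbf f}$ is shift invariant, (8) holds for $t\ge2$. Enlarging $C$ covers $1\le t\le2$. $\square$

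**Proof of Proposition 3.** Let $X,Y$ have parameters $\mathbf f,\mathbf g$, the same initial variable and the same Brownian motion. Put $Z=Y-X$ and $\Psi=\Phi_{\mathbf f}-\Phi_{\mathbf g}$. All times are in $(0,1]$.

*Step 1: the coefficients of $\delta$.* Define $e_0,\dots,e_q$ by
$$\delta(t,x)=-\mathbb E\Psi(x-X_t)+\mathbb E\big[\Phi_{\mathbf g}(x-Y_t)-\Phi_{\mathbf g}(x-X_t)\big]=-\Psi(x)+\sum_{j=0}^qe_j(t)x^j.\tag{18}$$
We claim that
$$|e_j(t)|\le CM_{d-j}(t)\quad(j<d),\qquad|e_j(t)|\le CL_t^{-j}M_d(t)\quad(d\le j\le q).\tag{19}$$
For $d=n$, this follows directly from Lemma 1(ii).

Let $d<n$, so that $d<q$. For $s\le t$ we have $M_d(s)\le(t/s)^{d/q}M_d(t)$. Hence (5) gives
$$\mathbb E|Z_t|\le C\int_0^tM_d(s)\,ds\le CtM_d(t).$$
By Lemma 1(i), for $1\le i\le n$,
$$|X_t^i-Y_t^i|\le C(L_t^{i-1}+w_t^{n+1})|Z_t|,\qquad\mathbb E\big[w_t^{n+1}|Z_t|\big]\le Ct^kL_t\le Ct .$$
Since $t=L_t^{1-n}$, we obtain $|\mathbb EX_t^i-\mathbb EY_t^i|\le CL_t^{i-n}M_d(t)$.

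In the second expectation of (18), the coefficient of $x^j$ involves only moments of orders $i\le n-j$. It is thus at most $CL_t^{-j}M_d(t)$ in absolute value. The polynomial $\Psi(x)-\mathbb E\Psi(x-X_t)$ has degree less than $d$, and its coefficient of $x^j$ is at most $CM_{d-j}(t)$ in absolute value. As $L_t^{-j}M_d\le M_{d-j}$ for $j<d$, the claim (19) follows. It implies (9).

*Step 2: the nonconstant terms have lower order.* From now on, $d\ge3$ and $f_d>g_d$. By [H2], $M_1$ is bounded. For $1\le j<d$, Hölder's inequality gives $M_jM_{d-j}\le M_1M_{d-1}$. For $j\ge d$, we use $M_j\le L_t^{j-1}M_1$ and $M_d\le L_tM_{d-1}$. In both cases, (19) yields $M_j|e_j|\le CM_{d-1}$. Therefore $\rho_t=\sum_{j=1}^qe_j(t)X_t^j$ satisfies
$$\mathbb E|\rho_t|\le CM_{d-1}(t),\qquad\text{and}\qquad\sup_{|x|\le R}|\delta(t,x)-e_0(t)|\le C_RM_{d-1}(t).\tag{20}$$

*Step 3: conservation of the mean.* Put $\Delta(t)=\int_0^te_0(s)\,ds$ and
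$$a_t=-\int_0^1\partial_xb_{\mathbf g}(t,X_t+vZ_t)\,dv .$$
By Lemma 1(ii),
$$0\le a_t\le C\big(\xi_t^q+G^q+M_q(t)\big).\tag{21}$$
We have $\dot Z_t=-a_tZ_t-\delta(t,X_t)$. So $V=Z+\Delta$ satisfies $V_0=0$ and
$$\dot V_t=-a_tV_t+a_t\Delta(t)+\Psi(X_t)-\rho_t .$$
The two solutions have the same mean, so that $\mathbb EV_t=\Delta(t)$. Solving the linear equation gives the identity
$$\Delta(t)=\mathbb E\int_0^te^{-\int_s^ta_v\,dv}\big(\Psi(X_s)+a_s\Delta(s)-\rho_s\big)\,ds.\tag{22}$$

*Step 4: the three terms of (22).* By (20), the term in $\rho$ is at most $Ct\,HM_{d-1}(t)$ in absolute value.

By (21), $\mathbb Ea_s\le CM_q(s)\le Cs^{-1+1/q}$. By (19), $|\Delta(s)|\le Ct\,HM_d(t)$ for $s\le t$. So the term in $a\Delta$ is at most $Ct^{1+1/q}HM_d(t)$ in absolute value.

For the main term, we use $\Psi(x)\ge c(x^+)^d-C(1+(x^-)^d)$. By Lemma 1(ii), the negative part of this bound contributes at least $-Ct\,HM_d^-(t)$. In the positive part, we keep only $s\in[t/2,t]$ and the event $\{G\le2\}$, which has positive probability and is independent of $X_0$. On this event, $a_v\le C/v$ by (21), so the exponential is bounded below. Also, $(X_s^+)^d\ge c(\xi_t^+)^d-C$ there, by Lemma 1(ii). The positive part thus contributes at least $ctM_d^+(t)-Ct$.

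We now use $M_d\le M_d^++M_d^-$, $1\le M_d^-\le HM_d^-$ and the second bound in (20). This gives
$$\frac1t\int_0^t\delta(s,x_s)\,ds\ge cM_d(t)-C\big(HM_d^-(t)+HM_{d-1}(t)+t^{1/q}HM_d(t)\big).$$
Finally, $y^{d-1}\le t^{1/(4q)}y^d+t^{-1/4}$ for all $y\ge0$, as one sees by comparing $y$ with $t^{-1/(4q)}$. Hence
$$HM_{d-1}(t)\le t^{1/(4q)}HM_d(t)+2t^{-1/4},$$
and (10) follows. $\square$

**Proof of Theorem 1.** (i) By (9), Lemma 3 and Lemma 1(i), $\int_0^T\delta(t,x_t)^2dt<\infty$ for every continuous path. Lemma 6 applies.

(ii) By reflection, assume $J_p^+=\infty$ and $J_p^-<\infty$. Then $p>1$, so $d\ge3$.

For fixed $\tau\in(0,1)$, we have $\psi_i\le M_d(\tau)$ on $[\tau,1]$. For every continuous path, the contribution of $[\tau,1]$ to (12) therefore tends to $0$. So $S_d(\mathbf g)$ is $\mathcal F_{0+}$-measurable.

Under $P_{\mathbf f}$, the bracket in (12) equals $\sigma W_t+\int_0^t\delta(s,X_s)\,ds$. As $\psi_i\le M_d$, we have $\|\psi_i\|_2^2\le N_i$. The stochastic Fubini theorem and Hardy's inequality (A1) give
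$$\mathrm{Var}\Big(\frac1{N_i}\int_{\varepsilon_i'}^1\psi_i(t)\frac{W_t}t\,dt\Big)\le\frac{4\|\psi_i\|_2^2}{N_i^2}\le2^{2-i}.$$
The Brownian part thus tends to $0$ on an event of probability one which does not depend on $\mathbf g$.

Suppose that $f_d>g_d$, and put $\beta=1/(4q)$. We integrate (10) against $\psi_i$ over $[\varepsilon_i',\tau]$. The first term satisfies
$$\int_{\varepsilon_i'}^\tau\psi_iM_d\,dt\ge N_i-1-M_d(\tau)^2 .$$
Since $\psi_i$ is nonincreasing, the second satisfies
$$\int_0^\tau\psi_i(t)t^\beta HM_d(t)\,dt=\int_0^\tau M_d(s)\int_s^\tau\psi_i(t)t^{\beta-1}dt\,ds\le\frac{\tau^\beta}\beta N_i .$$
The function $HM_d^-(t)+t^{-1/4}$ belongs to $L^2(0,1)$, by Lemma 3 and (A1). Its integral against $\psi_i$ is therefore $O(N_i^{1/2})$.

Altogether, $S_d(\mathbf g)\ge c-C\tau^\beta$ for every $\tau$, so $S_d(\mathbf g)>0$. If $f_d<g_d$, apply (10), which is valid for every continuous path, with $\mathbf f$ and $\mathbf g$ exchanged. The upper limit of the sequence in (12) is then negative. We have proved that, $P_{\mathbf f}$-almost surely,
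$$\operatorname{sign}S_d(\mathbf g)=\operatorname{sign}(f_d-g_d)\quad\text{for all }\mathbf g\in\Theta\text{ with }\deg(\Phi_{\mathbf f}-\Phi_{\mathbf g})=d.\tag{23}$$
Under $P_{\mathbf g}$ only the Brownian part remains, and $S_d(\mathbf g)=0$ almost surely. The event $\{S_d(\mathbf g)=0\}$ separates the two laws. $\square$

**Proof of Theorem 2.** By reflection, assume $J_k^-<\infty$. Every odd $d>d_*$ then satisfies $J^+_{d-k+1}=\infty$ and $J^-_{d-k+1}<\infty$. By Proposition 1, $S_d(\mathbf g)$ is jointly measurable in $\mathbf g$ and in the path restricted to any interval $[0,\tau]$. Hence the statistics (13) are $\mathcal F_{0+}$-measurable.

Suppose that $\widehat f_j=f_j$ almost surely for all $j>d$. By (23), the set in (13) contains every rational in $(0,f_d)$ and none in $(f_d,\infty)$. So $\widehat f_d=f_d$ almost surely, and we conclude by downward induction.

For $d\le d_*$, two parameters differing only in degree $d$ give equivalent laws on $\mathcal F_T$, by Theorem 1(i). No statistic can then equal $f_d$ almost surely under both. $\square$

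**Proof of Proposition 4.** A translation replaces $\bar\mu$ by an asymptotically equivalent function, so we may again take $m=0$.

Fix $1<\alpha'<\alpha\wedge2$. For $2\le i\le n$ we have $M_i(t)\le CL_t^{i-\alpha'}$. Since $\mathbb EX_t=0$, expanding (2) gives
$$|b_{\mathbf f}(t,y)+f_ny^n|\le CL_t^{n-\alpha'}\qquad\text{for }|y|\le\lambda_t .$$
The right side is integrable on $(0,1)$, because $n-\alpha'<q$.

Let $\varphi(x)=x(1+x^q)^{-1/q}$ and $y_t=\lambda_t\varphi(X_0/\lambda_t)$. Then $\dot y=-f_ny^n$, $y_0=X_0$, $|y_t|\le\lambda_t$ and $c\,\xi_t\le|y_t|\le C\xi_t$. Apply Lemma 5 to $\pm(X-y)$, with
$$v_t=\pm\Big(\sigma W_t+\int_0^t\big(b_{\mathbf f}(s,y_s)+f_ny_s^n\big)ds\Big).$$
We get $|X_t-y_t|\le CG$ for $t\le1$, and so $\mathbb EX_t^j=\mathbb Ey_t^j+O(M_{j-1}(t))$.

Let $\alpha<j\le n$. Then $M_j(t)\to\infty$ as $t\to0$, and $M_{j-1}=o(M_j)$ by Hölder's inequality. As $X_0^-$ is bounded,
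$$\mathbb EX_t^j\sim\lambda_t^j\int_0^\infty(\varphi^j)'(x)\,\bar\mu(\lambda_tx)\,dx\sim\lambda_t^j\,\bar\mu(\lambda_t)\int_0^\infty(\varphi^j)'(x)\,x^{-\alpha}dx=K_j\lambda_t^j\,\bar\mu(\lambda_t).$$
The second equivalence uses Potter's bounds (Bingham *et al.*, 1987, Theorem 1.5.6). The region where $\lambda_tx$ is bounded contributes $O(1)$, which is negligible. The same computation shows that $M_j(t)$ has the order of $\mathbb EX_t^j$.

Since $f_n\lambda_t^q=1/(qt)$, we obtain, locally uniformly in $x$,
$$b_{\mathbf f}(t,x)\sim\frac{K_n\lambda_t\bar\mu(\lambda_t)}{qt},\qquad\text{and, if }\alpha<k-1,\qquad-\partial_xb_{\mathbf f}(t,x)\sim\frac{nK_q\,\bar\mu(\lambda_t)}{qt}.$$
By Karamata's theorem, the integrals of these functions over $(0,t)$ are equivalent to the right sides of (14) and (15). These are $t^{(\alpha-1)/q+o(1)}$ and $t^{\alpha/q+o(1)}$. Under the respective assumptions the exponents are less than $1/2$, so the Brownian terms are almost surely negligible. This proves (14). For (15), apply the mean value theorem to $b_{\mathbf f}(s,X_s)-b_{\mathbf f}(s,X'_s)$, and use $X_s-X'_s\to X_0-X'_0\ne0$. $\square$

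**Proof of Lemma 4.** Identify odd polynomials of degree at most $n$ with vectors of $\mathbb R^k$. For such a polynomial $b$ with negative coefficient of degree $n$, let $v_b$ be the density proportional to $\exp(2\sigma^{-2}\int_0^xb)$. As observed by Genon-Catalot and Larédo (2024a, Proposition 3), the equation $\Phi\star v_b=-b$ is a triangular system with unit diagonal. Its solution $\Phi=F(b)$ is smooth in $b$, because the moments of $v_b$ are. Writing $\mathbf b(\mathbf f)=b^\infty_{\mathbf f}$, we have $F(\mathbf b(\mathbf f))=\mathbf f$.

Apply (6) to two centered stationary solutions and let $t\to\infty$. This shows that the moments of $u_{\mathbf f}$, and thus $\mathbf b(\mathbf f)$, are locally Lipschitz in $\mathbf f$. Consequently, for $h\in\mathbb R^k$,
$$h=\lim_{\epsilon\to0}DF(\mathbf b(\mathbf f))\,\frac{\mathbf b(\mathbf f+\epsilon h)-\mathbf b(\mathbf f)}\epsilon .$$
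So $DF(\mathbf b(\mathbf f))$ is onto, hence invertible. By the inverse function theorem, $\mathbf b$ is smooth and $D\mathbf b$ is invertible. Finally, $I=D\mathbf b^\top\,\Gamma\,D\mathbf b$, where $\Gamma$ is the positive definite Gram matrix of $x,x^3,\dots,x^n$ in $L^2(u_{\mathbf f})$. $\square$

**Proof of Theorem 3.** (i) Put $\delta_T=b_{\mathbf f_{T,h}}-b_{\mathbf f}$ and $\delta_T^\infty=b^\infty_{\mathbf f_{T,h}}-b^\infty_{\mathbf f}$. As in Theorem 1(i), Lemma 6 applies. The log-likelihood ratio is
$$\frac1\sigma\int_0^T\delta_T(t,X_t)\,dW_t-\frac1{2\sigma^2}\int_0^T\delta_T(t,X_t)^2dt .$$
We claim that, $P_{\mathbf f}$-almost surely,
$$\int_0^\infty\big(\delta_T(t,X_t)-\delta_T^\infty(X_t)\big)^2dt\to0.\tag{24}$$
For each $t>0$, the integrand tends to $0$ by Proposition 1 and Lemma 4. For large $T$, (9) and (7) bound it by
$$C\big(M_{d_*}(t)^2\,\mathbf 1_{t\le1}+e^{-f_1t}\,\mathbf 1_{t>1}\big)(1+|X_t|^n)^2 .$$
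This is almost surely integrable, by (11), Lemma 3 and Lemma 1(i). Dominated convergence proves (24). We may therefore replace $\delta_T$ by $\delta_T^\infty$ in the stochastic integral, up to $o_P(1)$.

The coefficients of $\sqrt T\,\delta_T^\infty$ converge to those of $h^\top\nabla_\theta b^\infty_{\mathbf f}$. For each $j$, the event
$$\Big\{\frac1T\int_0^TX_t^j\,dt\to\int x^ju_{\mathbf f}(x)\,dx\Big\}$$
is shift invariant and has $Q_{\mathbf f}$-probability one. By (8), it has $P_{\mathbf f}$-probability one. With (24), this gives $\int_0^T\delta_T(t,X_t)^2dt\to h^\top I_*h$. The central limit theorem for stochastic integrals now yields the expansion, with
$$\Lambda_T=\frac1{\sigma\sqrt T}\int_0^T\nabla_\theta b^\infty_{\mathbf f}(X_t)\,dW_t .$$
The risk bound is the Hájek-Le Cam minimax theorem for this locally asymptotically normal family (van der Vaart and Wellner, 1996, Theorem 3.11.5).

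(ii) Let $\widehat{\mathbf b}_T$ be the maximum likelihood estimator of an odd polynomial drift of degree at most $n$, computed on $[\sqrt T,T]$ as for a classical diffusion. Under $Q_{\mathbf f}$,
$$\sqrt T(\widehat{\mathbf b}_T-\mathbf b(\mathbf f))\to_{\mathcal L}\mathcal N(0,\sigma^2\Gamma^{-1})$$
(Genon-Catalot and Larédo, 2024a, Proposition 5). By (8), the same holds under $P_{\mathbf f}$. The estimator $\widetilde{\mathbf f}=F(\widehat{\mathbf b}_T)$ is defined with probability tending to one, and $\sqrt T(\widetilde{\mathbf f}-\mathbf f)\to_{\mathcal L}\sigma I^{-1}\zeta$, where $\zeta\sim\mathcal N(0,I)$.

If $d_*=n$, we are done. Otherwise, write the first block of rows of $I$ as $(I_*\ \ I_{12})$, and use Theorem 2 to define
$$\widehat\theta_T=\theta(\widetilde{\mathbf f})+I_*(\widetilde{\mathbf f})^{-1}I_{12}(\widetilde{\mathbf f})\,\big(\widetilde f_d-\widehat f_d\big)_{d>d_*}.$$
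Then $\sqrt T(\widehat\theta_T-\theta(\mathbf f))$ converges in law to $\sigma I_*^{-1}$ times the first block of $\zeta$. Its covariance is $\sigma^2I_*^{-1}$. $\square$

**Proof of Theorem 4.** (i) We use the coupling of Proposition 3. Let $d\le k-2$ be the degree of $\Psi$, and extend $L_t$ by $1$ for $t>1$. Only part (i) of Lemma 1 is used in the following estimates, so the constants do not depend on $\mu$.

We have $\|\Psi(X_t-X'_t)\|_2\le C|\mathbf f-\mathbf g|L_t^d$. As $d<q$, (5) and (6) give $\|Z_t\|_2\le C|\mathbf f-\mathbf g|L_t^{d-q}$ for all $t>0$. By the first equality in (18),
$$|\delta(t,x)|\le C|\mathbf f-\mathbf g|(|x|+L_t)^d+C(|x|+L_t)^q\|Z_t\|_2 .$$
Thus $\mathbb E\,\delta(t,X_t)^2\le C|\mathbf f-\mathbf g|^2L_t^{2d}$. This is integrable at $0$, since $2d<q$. Lemma 6 gives (16).

For the risk bound, take two points of the segment at distance $c_0(1+T)^{-1/2}$, with $c_0$ small. By (16) and Pinsker's inequality, their laws are within $1/2$ in total variation, whatever $\mu$. Le Cam's two-point bound concludes.

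(ii) Let $d\ge k-1$ be the degree of $\Psi$, and assume without loss of generality that $f_d>g_d$. The constants below do not depend on $R$, and $t\le1$.

By symmetry, $\widetilde X=\operatorname{sign}(X_0)X$ has the law of $X$ given $X_0=R$. Put $s_{\mathbf f}(t)=\mathbb E\widetilde X_t$ and $U_t=\widetilde X_t-s_{\mathbf f}(t)$. Lemma 5, applied to two independent paths started at $R$, gives $|U_t|\le2w_t+2\mathbb Ew_t$. Lemma 1(i) gives $|s_{\mathbf f}(t)|\le CL_t$. The interaction between copies with the same starting point has mean zero. Hence
$$\dot s_{\mathbf f}=-\tfrac12\,\mathbb E\Phi_{\mathbf f}(2s_{\mathbf f}+U+U')=-\tfrac12\Phi_{\mathbf f}(2s_{\mathbf f})+O(1).$$
Indeed, $U+U'$ is centered, and the Taylor terms of order $j\ge2$ are $O(L_t^{n-j}t^{j/2})=O(1)$.

Let $y_{\mathbf f}$ solve $\dot y=-\frac12\Phi_{\mathbf f}(2y)$ with $y(0)=R$. By monotonicity, $|s_{\mathbf f}-y_{\mathbf f}|\le Ct$. Since $c\le\frac d{dt}y_{\mathbf f}^{-q}\le C(1+y_{\mathbf f}^{-q})$, we also have
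$$c(R\wedge L_t)\le y_{\mathbf f}(t)\le CL_t .$$
The same bounds hold for $\mathbf g$. The difference $z=y_{\mathbf g}-y_{\mathbf f}$ satisfies $z(0)=0$ and
$$\dot z=-a(t)z+\tfrac12\Psi(2y_{\mathbf f}),\qquad0\le a(t)\le C/t .$$
For small $t$ and large $R$, $\Psi(2y_{\mathbf f}(t))\ge c(R\wedge L_t)^d$. Solve the linear equation and keep only the contribution of $[t/2,t]$. For small $t\ge R^{-q}$, this gives $z(t)\ge ctL_t^d\ge c\sqrt t$, because $2d\ge q$. Therefore, for some $\tau\le T\wedge1$ and all large $R$,
$$s_{\mathbf g}(t)-s_{\mathbf f}(t)\ge c\sqrt t,\qquad R^{-q}\le t\le\tau .$$

Consider the statistic $S=\int_{R^{-q}}^\tau t^{-3/2}\widetilde X_t\,dt$. Its expectations under $\mathbf f$ and $\mathbf g$ differ by at least $c\log R$. The drift is nonincreasing in $x$, so adding $\int_0^\cdot h$ to the driving Brownian path changes $\widetilde X_t$ by at most $\sigma\int_0^t|h|$. It therefore changes $S$ by at most
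$$2\sigma\int_0^\tau|h(s)|\,(s\vee R^{-q})^{-1/2}ds\le C\|h\|_2\sqrt{\log R}.$$
By (A3), $\mathrm{Var}\,S\le C\log R$ under both parameters. By Chebyshev's inequality, the test comparing $S$ with the midpoint of its two expectations has error probabilities $O(1/\log R)$. $\square$

## 7. APPENDIX

**Lemma 5.** *Let $D_t=D_0+v_t-\int_0^th_s\,ds$, where $v$ is continuous, $v_0=0$ and $h$ is locally integrable. Assume that $h_s\ge\kappa D_s^n$ whenever $D_s>0$, for some $\kappa>0$. Then*
$$D_t\le D_0^+\wedge(\kappa qt)^{-1/q}+2\sup_{s\le t}|v_s| .$$

*Proof.* Fix $t$, let $v^*=\sup_{s\le t}|v_s|$, and put $y_s=D_s-v_s-v^*$. Then $y_s\le D_s$ on $[0,t]$, so $\dot y\le-\kappa y^n$ wherever $y>0$. If $y_t>0$, it follows that $y$ is positive on $[0,t]$ and that $y_t^{-q}\ge y_0^{-q}+\kappa qt$. It remains to note that $y_0\le D_0$ and $D_t\le y_t+2v^*$. $\square$

The next lemma is the usual localized form of Girsanov's theorem. We include the argument because the individual drifts need not be square integrable.

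**Lemma 6.** *Let $\delta=b_{\mathbf f}-b_{\mathbf g}$, and assume that $\int_0^T\delta(t,x_t)^2dt<\infty$ for every continuous path. Then $P^T_{\mathbf f}$ and $P^T_{\mathbf g}$ are equivalent, and under $P_{\mathbf f}$,*
$$\log\frac{dP^T_{\mathbf g}}{dP^T_{\mathbf f}}=-\frac1\sigma\int_0^T\delta(t,X_t)\,dW_t-\frac1{2\sigma^2}\int_0^T\delta(t,X_t)^2dt .$$
*In particular, $\mathrm{KL}(P^T_{\mathbf f}|P^T_{\mathbf g})=(2\sigma^2)^{-1}\,\mathbb E_{\mathbf f}\int_0^T\delta(t,X_t)^2dt$ whenever the right side is finite.*

*Proof.* Regard $b_{\mathbf f}$ and $b_{\mathbf g}$ as given functions of $(t,x)$. They are nonincreasing polynomials in $x$, with locally integrable coefficients. The corresponding integral equations thus have a unique global solution for every starting point and every continuous driving path.

Let $\tau_N=T\wedge\inf\{t:\int_0^t\delta(s,X_s)^2ds\ge N\}$. Novikov's criterion, Girsanov's theorem and pathwise uniqueness give the formula on $\mathcal F_{\tau_N}$. For every path, $\tau_N=T$ when $N$ is large enough. The formula therefore holds on $\mathcal F_T$, and the density is positive. $\square$

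We have also used three classical inequalities.

- **(A1)** *Hardy's inequality.* The operator $H$ and its adjoint $H^*h(s)=\int_s^1h(t)\,dt/t$ have norm at most $2$ on $L^2(0,1)$.
- **(A2)** *Entropy bound* (Lehec, 2013, Proposition 1). Let $W$ be a Brownian motion for a filtration to which $\eta$ is progressively measurable. The relative entropy of the law of $W+\int_0^\cdot\eta_s\,ds$ with respect to Wiener measure is at most $\frac12\mathbb E\int_0^\infty\eta_s^2\,ds$.
- **(A3)** *Gaussian Poincaré inequality* (Bogachev, 1998, Chapter 5). Let $S$ be a square integrable functional of $W$ such that $|S(W+\int_0^\cdot h)-S(W)|\le A\|h\|_2$ for all $h\in L^2$. Then $\mathrm{Var}\,S\le A^2$.
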